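# CONDITIONAL BOOLEAN MODELS OF DISCS: NON-UNIQUE LIKELIHOOD MAXIMA, WORST-CASE HARDNESS AND PHASE COEXISTENCE

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a planar Boolean model of discs of known, fixed radius whose union is observed in a square window. We show that the maximum likelihood estimator of the intensity need not be unique, answering a question left open by van Lieshout and van Zwet (2001). In a suitable window the likelihood has, with positive probability, as many local maxima as we please in any prescribed interval, although ties for the global maximum are exponentially unlikely in large windows. In the worst case over images, it is NP-hard to approximate the estimator within a certain constant factor, and NP-hard at every fixed intensity to sample, even approximately, from the conditional distribution of the germs. Finally, for every intensity there is a periodic image in the plane given which the germs have two distinct Gibbs states.

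*Keywords:* Boolean model; conditional simulation; maximum likelihood estimation; multimodality; NP-hardness; phase transition

AMS 2020 Subject Classification: Primary 60D05; 62M30. Secondary 68Q17; 82B26

## 1. Introduction

A picture of overlapping particles shows their union, but not the particles themselves. The standard model for such a picture is the *Boolean model*, in which *grains* are centred at the points, or *germs*, of a Poisson process. Even when the grains are discs of known radius, the number of germs cannot be read off, since a disc may be hidden by its neighbours.

Most estimators of the intensity avoid the hidden germs. They use summaries such as area, boundary length or tangent points (Molchanov (1997)), for which there is a well-developed limit theory (Molchanov and Stoyan (1994), Hug *et al.* (2016)), or estimating equations with observable terms (Dereudre *et al.* (2014)). Likelihood inference, by contrast, needs the conditional distribution of the germs given the data. Lantuéjoul (1997) simulated conditional Boolean models by birth-and-death processes, and Kendall and Thönnes (1999) gave a perfect sampler for the condition that finitely many points be covered.

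Van Lieshout and van Zwet (2001) treated a fully observed union of discs. They identified the conditional distribution, proposed a sampler based on coupling from the past, and used it for Monte Carlo maximum likelihood and stochastic EM. They were unable to prove that the maximum likelihood estimator is unique, and their Monte Carlo asymptotics were stated under a concavity assumption. Their work also raises the question whether conditional simulation and estimation can always be carried out in reasonable time. To our knowledge, neither question has been settled.

In this paper we answer both in the negative, for discs of fixed radius in the plane. There are images with two maximum likelihood estimates, and these can be placed in any given interval (Theorem 2). Unless NP = RP, no algorithm samples the hidden germs in polynomial time for all images, whatever the intensity (Theorem 1), and none approximates the estimator within a certain constant factor (Theorem 3). Conditioning can even create long-range order among germs that were independent (Theorem 5). These results concern specially constructed images, and say nothing about running times on typical data. For typical data in a large window we show that the estimator is unique (Theorem 4).

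Covering a finite planar set by as few discs as possible is NP-hard (Fowler *et al.* (1981)), and we borrow from that work the idea of chains that can be covered in two alternating ways. That result does not apply here, for two reasons. The set to be covered and the set of permitted centres cannot be chosen freely, since both are determined by a single union of discs. Moreover, a Poisson process of high intensity has no apparent reason to economize on discs. We create such a reason by giving each hidden disc very little room, with different powers of a small parameter for discs in different roles. The result resembles a hard-core lattice gas, for which a phase transition was proved by Dobrushin (1968) and hardness on planar graphs by Goldberg *et al.* (2015). Known phase transitions for unions of balls (Ruelle (1971), Dereudre and Renaud-Chan (2023)) arise from an interaction built into the model.

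Section 2 recalls the conditional distribution and the likelihood. Section 3 contains the geometric construction, which is applied to simulation in Section 4 and to estimation in Section 5. The periodic example is given in Section 6, and Section 7 lists some remaining questions.

## 2. The conditional model and its likelihood

By scaling we take the radius to be 1. Write $B(z,r)$ for the closed disc with centre $z$ and radius $r$, and put $B(z)=B(z,1)$ and $\mathcal B(\mathbf x)=\bigcup_{x\in\mathbf x}B(x)$. The number of points in $\mathbf x$ is $\#\mathbf x$.

**Definition 1.** Let $X$ be a stationary Poisson process of intensity $\lambda>0$ in the plane, and let $W$ be a closed square. The observation is $Y=\mathcal B(X)\cap W$. An *image* is any set $y=\mathcal B(\mathbf x)\cap W$ with $\mathbf x$ finite.

A germ is *exposed* if an arc of its circle lies in the boundary of $y$. The set $\mathbf x^b$ of exposed germs is determined by $y$. With $\tilde W=\mathcal B(W)$, put
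$$\mathcal C=y\setminus\mathcal B(\mathbf x^b),\qquad \mathcal D=\{z\in\tilde W: B(z)\cap W\subseteq y\}.$$
Call a finite set $\mathbf z\subseteq\mathcal D$ *admissible* if $\mathcal B(\mathbf z)\supseteq\mathcal C$. Let $\mu_\lambda$ be $e^{\lambda|\mathcal D|}$ times the law of the Poisson process of intensity $\lambda$ on $\mathcal D$, and set
$$Z(\lambda)=\mu_\lambda(\mathbf z\text{ is admissible}).$$

We use two facts from van Lieshout and van Zwet (2001, Lemma 1 and equation (7)). First, the conditional distribution $\pi_{\lambda|y}$ of the hidden germs is $\mu_\lambda/Z(\lambda)$ restricted to admissible configurations. Second, up to a factor free of $\lambda$, the likelihood is
$$L(\lambda)=\lambda^{\#\mathbf x^b}e^{-\lambda|\tilde W|}Z(\lambda).\tag{1}$$

**Lemma 1.** *Suppose that $y$ lies in the interior of $W$.*

(i) *The function $Z$ does not depend on $W$. If $y$ is a disjoint union of images, then $Z$ is the product of the corresponding functions.*

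(ii) *If $y=\mathcal B(\mathbf x)$, where the points of $\mathbf x$ are in strictly convex position inside a disc of radius $h$, then all these points are exposed and $1\le Z(\lambda)\le e^{\lambda\pi h^2}$.*

*Proof.* Here $\mathcal D=\{z:B(z)\subseteq y\}$, and (i) follows because discs are connected. In (ii), each germ is exposed in any direction in which it is the unique extreme point, so $\mathcal C$ is empty. Comparing support functions shows that $\mathcal D$ lies in the convex hull of $\mathbf x$. ∎

We call an image as in (ii) a *cluster*. Adding a cluster multiplies the likelihood by a chosen power of $\lambda$, up to a small error.

## 3. Images built on a frame

From now on $h>0$ is smaller than a suitable absolute constant, and $K$ denotes an absolute constant that may change from line to line.

### 3.1. The geometry

**Definition 2.** A *frame* is a subgraph of the unit triangular lattice such that

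(a) each vertex is a *tip* (one edge), a *link* (two collinear edges) or a *fork* (three edges at angles of $120^\circ$);

(b) each edge has a link among its ends;

(c) edges with no common vertex have midpoints at least $7/4$ apart.

Draw the frame with edges of length $2-2h^2$. Put $g_v=-11/10$ at a tip, $g_v=1/10$ at a link and $g_v=6$ at a fork. For an edge $e=v'v$, let $m_e$ be its midpoint, $d$ the unit vector from $v'$ to $v$, and $d^\perp$ a unit normal. Place two germs at
$$m_e+\tfrac12(g_{v'}-g_v)h^2d\pm b_eh\,d^\perp,\qquad b_e=(2+g_v+g_{v'})^{1/2}.$$
Thus $1\le b_e\le\sqrt{8.1}<3$, with $b_e=\sqrt{8.1}$ if $e$ ends in a fork. Each germ may be *displaced* by at most $h^3$, so that rational coordinates are possible. Let $\mathbf x$ be the set of these germs.

Near the end $v$ of $e$, and near its midpoint, we use the coordinates
$$q=v+h^2\xi\,d+h\zeta\,d^\perp,\qquad z=m_e+h^2\alpha\,d+h\beta\,d^\perp.$$
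When they are bounded, $|q-z|^2=1+h^2[2(\xi-1-\alpha)+(\zeta-\beta)^2]+O(h^4)$. Hence, up to errors $O(h)$, the disc $B(z)$ is described by
$$\xi\le1+\alpha-\tfrac12(\zeta-\beta)^2,\tag{2}$$
and the union of the two discs placed on $e$ by
$$\xi\le-g_v+b_e|\zeta|-\tfrac12\zeta^2.\tag{3}$$

Define a patch $P_v=\{|\xi|\le1,\ |\zeta|\le1\}$ at each link and $P_v=B(v,1/2)$ at each fork. The *image of the frame* is
$$y=\mathcal B(\mathbf x)\cup\bigcup_vP_v,$$
placed in the interior of $W$. The set $\mathcal C_v=P_v\setminus\mathcal B(\mathbf x)$ is the *pinhole* at $v$. Finally, put $Q_e=\{z:|\alpha|,|\beta|\le1/20\}$ for each edge, and $Q_v=B(v,h)$ for each fork.

**Lemma 2.** *The set $y$ is an image with $\mathbf x^b=\mathbf x$ and $\mathcal C=\bigcup_v\mathcal C_v$. All the sets $Q_e$ and $Q_v$ lie in $\mathcal D$. A germ in $Q_e$ covers the pinhole at each link of $e$. The pinhole at a fork $v$ is covered by a germ in $Q_v$, and also by three germs, one from $Q_e$ for each edge $e$ at $v$.*

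*Proof.* Consider first a link, whose edges have parameters $b$ and $b'$. By (3), the points not in $\mathcal B(\mathbf x)$ are described by
$$-\tfrac1{10}+b|\zeta|-\tfrac12\zeta^2<\xi<\tfrac1{10}-b'|\zeta|+\tfrac12\zeta^2.$$
The right side minus the left is at most $\frac15-2|\zeta|+\zeta^2$, which is negative for $\frac15\le|\zeta|\le\frac32$. Thus every such point with $|\zeta|\le\frac32$ belongs to the patch. Moreover,
$$v\in\mathcal C_v\subseteq\{|\xi|\le\tfrac15,\ |\zeta|\le\tfrac15\},\qquad\text{and the point }(\xi,\zeta)=(0,7)\text{ is not in }y.\tag{4}$$
By (2), a germ in $Q_e$ covers $\mathcal C_v$.

Next let $v$ be a fork, with edges $e_i$ leaving in directions $d_i$, $i=1,2,3$. Any unit vector $u$ makes an angle $\varphi\le60^\circ$ with some $d_i$. For one of the two germs $x$ on $e_i$,
$$\langle u,x-v\rangle\ge\cos\varphi+\sqrt{8.1}\,h\sin\varphi-Kh^2\ge\tfrac12+2h.$$
Hence $|v+ru-x|^2\le1-r(1+4h-r)+Kh^2$, and the open discs around $\mathbf x$ cover the annulus $Kh^2\le r\le1+3h$ about $v$. The assertions on $Q_v$ follow.

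A point $v+h^2\omega$ with $\omega$ bounded has coordinates $\xi=-\langle\omega,d_i\rangle$ and $\zeta=O(h)$ relative to $e_i$. So, up to $O(h)$, the pinhole is the triangle $\{\omega:\langle\omega,d_i\rangle<6,\ i=1,2,3\}$. In particular,
$$q_{v,e_i}:=v+5h^2d_i\in\mathcal C_v.\tag{5}$$
By (2), a germ in $Q_{e_i}$ covers the part of $\mathcal C_v$ where $\langle\omega,d_i\rangle\ge0$. These three parts exhaust $\mathcal C_v$.

Now let $z\in Q_e$ and $q\in B(z)$. We show that $q\in y$. Put $s=\langle q-m_e,d^\perp\rangle$, and let $x$ be the germ of $e$ on the same side of $e$ as $q$. Then
$$|q-x|^2\le|q-z|^2-h|s|+Kh^2.$$
If $q\notin B(x)$, then $|s|\le Kh$ and $|q-z|^2\ge1-Kh^2$, so $q$ has bounded coordinates at one end of $e$. At a fork, $q$ therefore lies in the patch. Otherwise (2) gives $\xi\le1.05+0.05|\zeta|-\frac12\zeta^2$. This implies (3), with room to spare, at a tip and at a link with $|\zeta|\ge\frac32$. Points at a link with $|\zeta|\le\frac32$ were shown above to be in $y$.

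Thus $y$ is the union of the discs around $\mathbf x$ and around one point from each $Q_e$. The closures of the pinholes are interior to $y$, so only germs in $\mathbf x$ can be exposed. Each of them is exposed near $m_e\pm d^\perp$. ∎

The next lemma shows that the hidden germs have little more freedom than Lemma 2 provides.

**Lemma 3.** (i) *Every point of $\mathcal D$ is within $Kh$ of a midpoint or a fork.*

(ii) *Let $A_e$ consist of those points of $\mathcal D$ near $m_e$ whose disc meets the pinhole at a link of $e$. Then $|A_e|\le Kh^3$.*

(iii) *If $e\ne e'$ are edges at a fork $v$, no germ in $A_e$ covers $q_{v,e'}$.*

*Proof.* (i) We have $y\subseteq\bigcup_eB(m_e,1+3h)$. For $h=0$, the discs at a link are tangent. A unit disc in the union therefore either equals some $B(m_e)$ or lies in the three discs around a fork $v$.

In the latter case its centre lies in the convex hull of the points $v+d_i$, and at distance at least 1 from the boundary points $v-d_i$. The triangle with vertices $v$, $v+d_1$, $v+d_2$ is inscribed in the unit circle about $v-d_3$, and similarly for the other indices. Hence the centre is $v$ or one of the $v+d_i$.

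Frames have finitely many local shapes. By compactness, every $z\in\mathcal D$ is therefore within $o(1)$ of a midpoint or fork $c$, uniformly as $h\to0$. At a fork, let $u$ range over the vectors $-d_i$. At a midpoint, let it range over the four unit vectors at $75^\circ$ to the line of the edge. The points $c+(1+7h)u$ lie outside every $B(m_e,1+3h)$, and hence outside $B(z)$. Since $\max_u\langle z-c,u\rangle\ge|z-c|/4$, it follows that
$$\tfrac12|z-c|\le|z-c|^2+15h,$$
and so $|z-c|\le Kh$.

(ii) Write $z=m_e+rd+sd^\perp$ with $r,s=O(h)$. A point $q$ with bounded coordinates at the link satisfies $|q-z|^2=(1-r)^2+O(h^2)$. By (4), $B(z)$ contains one such point and misses another. Hence $|r|\le Kh^2$.

(iii) By (4) and (5), the distance from $q_{v,e'}$ to the pinhole at the other end of $e$, measured along $e$, is at least $2-2h^2-\frac15h^2+\frac52h^2>2$. ∎

**Lemma 4.** *For a finite frame and fixed $h$, $Z(\lambda)$ is continuous in the displacements at the point where they all vanish.*

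*Proof.* Let $f$ be the distance to $\mathbf x$. We claim that no point with $f=1$ lies on three of the exposed circles. The two circles of an edge cross only on the line of that edge, at $\xi=-g_v+O(h)$, and by (3) no other circle passes there. Circles from three different edges can meet only near a fork. There $f=1$ forces $\omega$ to be bounded, and we would need $\langle\omega,d_i\rangle=6+O(h)$ for all $i$. This contradicts $\sum_id_i=0$.

A point that lies in no open disc of a finite family, and on at most two of the circles, is a limit of uncovered points. Thus $\{f\ge1\}$ is the closure of $\{f>1\}$, and the closures of $\mathcal C$ and $W\setminus y$ vary continuously in the Hausdorff metric.

An inadmissible configuration therefore stays inadmissible under small displacements. An admissible one stays admissible unless some germ has distance exactly 1 from $W\setminus y$, or some point in the closure of $\mathcal C$ lies in none of the open discs. In the second case three circles, not all exposed, pass through that point. Both exceptions are null sets, and dominated convergence applies. ∎

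### 3.2. Reduction to independent sets

Let the frame be finite, with $E$ edges. A *cover* is a set $M$ of edges such that every link is an end of an edge in $M$. A fork is *saturated* if its three edges are in $M$. If $U(M)$ is the number of unsaturated forks, put
$$H(M)=3|M|+2U(M),\qquad N(M)=|M|+U(M).$$
A cover is *optimal* if it minimizes $H$.

For admissible $\mathbf z$, the set $M(\mathbf z)=\{e:\mathbf z\cap A_e\ne\emptyset\}$ is a cover. Suppose that a fork $v$ has an edge $e'\notin M(\mathbf z)$. By Lemma 3, the germ covering $q_{v,e'}$ lies in
$$A_v=\{z\in\mathcal D: z\text{ is near }v\text{ or one of the three adjacent midpoints}\}\setminus\bigcup_eA_e,$$
a set of area at most $Kh^2$. The sets $A_e$ and $A_v$ are pairwise disjoint, so $\#\mathbf z\ge N(M(\mathbf z))$. Define $w_M$ by
$$w_M\lambda^{N(M)}=\mu_\lambda\bigl(\mathbf z\text{ admissible},\ M(\mathbf z)=M,\ \#\mathbf z=N(M)\bigr),$$
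and let
$$Z_0(\lambda)=\sum_{M\text{ optimal}}w_M\lambda^{N(M)}.$$

**Proposition 1.** *For every cover,*
$$K^{-E}h^{H(M)}\le w_M\le K^Eh^{H(M)}.\tag{6}$$
*If $T\ge1$ and $\eta=(KT)^{2E}h\le1$, then*
$$Z_0(\lambda)\le Z(\lambda)\le(1+\eta)Z_0(\lambda),\qquad 1/T\le\lambda\le T.\tag{7}$$
*For all $\lambda\ge1$,*
$$Z(\lambda)\le(K\lambda)^{2E}e^{\lambda|\mathcal D|}Z(1).\tag{8}$$

*Proof.* The upper bound in (6) follows from the areas of the sets $A_e$ and $A_v$. For the lower bound, put one germ in $Q_e$ for each $e\in M$ and one in $Q_v$ for each unsaturated fork, and use Lemma 2.

Now consider the admissible configurations with $M(\mathbf z)=M$ and more than $N(M)$ germs. Singling out the $N(M)$ compulsory germs shows that their mass is at most
$$K^Eh^{H(M)}\lambda^{N(M)}(e^{\lambda|\mathcal D|}-1).$$
There are at most $2^E$ covers, $N(M)\le2E$ and $|\mathcal D|\le KEh^2$. A cover that is not optimal carries at least one extra factor $h$. Summing over covers gives (7) and (8). ∎

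We shall also need a product form of $w_M$. The constraint at a pinhole involves only the germs assigned to that vertex and its edges. Hence $w_M$ is a product over the components of the graph formed by $M$ and all the forks. Each factor obeys the analogue of (6). Without displacements, it depends only on the component and the shape of the frame within a bounded distance of it.

A *wire* is a maximal path whose inner vertices are links. It is even or odd according to its number of edges. In all our frames, each odd wire joins two forks and no fork lies on two odd wires. The two forks on an odd wire form a *double node*, of weight 1. Every other fork is a *single node*, of weight 2. The nodes, with the even wires between them, form the *node graph*, which will always be simple. Let $N_0$ be the number of forks plus the sum of $\lfloor l/2\rfloor$ over all wire lengths $l$.

**Lemma 5.** *The sets of saturated forks of optimal covers are exactly the sets of forks in maximum-weight independent sets $I$ of the node graph. An optimal cover corresponding to $I$ has $N(M)=N_0-|I|$.*

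*Proof.* Suppose that $j\in\{0,1,2\}$ end edges of a wire of length $l$ are required to be in $M$. The least number of edges covering its links is then $\lfloor(l+j)/2\rfloor$. Minimizing $H$ thus amounts to choosing a set $S$ of forks to saturate. Relative to $S=\emptyset$, the contributions are

- $-2$ for a single node in $S$;
- $-1$ for a double node with both forks in $S$, and $+1$ if just one is in $S$;
- $+3$ for an even wire with both ends in $S$.

Removing half a double node lowers the total, and so does removing a node at one end of a wire of the last kind. The minimizers are therefore the maximum-weight independent sets. Each selected node lowers $N$ by one. ∎

## 4. The complexity of conditional simulation

For computational purposes, an image is given by a square with rational corners and a list of rational centres that generate it, all written in binary. Thus one configuration compatible with the data is even supplied to the algorithm.

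Write $i(G)$ for the size of a largest independent set of a graph $G$. Computing it is NP-hard for planar graphs of maximum degree 3 (Garey and Johnson (1977)). Such graphs can be drawn in polynomial time in an integer grid of polynomial size, with edges represented by internally disjoint grid paths (Valiant (1981)).

**Lemma 6.** *Given a planar graph $G_0$ of maximum degree 3, we can construct in polynomial time a frame with only double nodes whose node graph $G$ has a known value of $i(G)-i(G_0)$.*

*Proof.* Around each point of the triangular lattice of spacing 15, draw a regular hexagon of side 6 with corners pointing at the neighbouring centres. Join facing corners by wires of length 3. The node graph of this infinite frame is the kagome lattice. In affine coordinates, its vertices are the points of $\mathbb Z^2$ whose coordinates are not both odd, with steps $\pm(1,0)$, $\pm(0,1)$ and $\pm(1,-1)$.

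Every finite subgraph of this lattice is the node graph of a frame. Keep the required double nodes and hexagon sides, and at each retained fork replace a missing side by its first two edges.

Now take a grid drawing of $G_0$ and enlarge it by a factor 4. It lies in the kagome lattice, and all its paths have even length. In one enlarged grid segment of each path, replace a step $(1,0)\to(2,0)$ by $(1,0)\to(2,-1)\to(2,0)$, up to translation by $4\mathbb Z^2$ and exchange of coordinates. The new vertices are distinct and were unused.

The resulting graph $G$ arises from $G_0$ by inserting an even number of vertices in each edge. Each inserted pair raises the independence number by exactly one. ∎

**Theorem 1.** *Fix any $\lambda>0$.*

(i) *Unless* NP = RP, *there is no randomized polynomial-time algorithm that, for every image $y$, outputs an integer whose law is within total variation distance $1/4$ of the law of $\#\mathbf z$ under $\pi_{\lambda|y}$. In particular, there is then no polynomial-time sampler for $\pi_{\lambda|y}$, exact or with this accuracy.*

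(ii) *Computing the mean of $\#\mathbf z$ under $\pi_{\lambda|y}$ to within $1/4$ is NP-hard.*

*Proof.* Take the frame of Lemma 6 and $T\ge2\max(\lambda,1/\lambda)$. Choose $h$ so that $\eta\le1/100$ in (7), with $\log(1/h)=O(E)$. The exposed germs, and one point of each $Q_e$, can be chosen rational with polynomially many digits. Together they generate $y$.

By Lemma 5, every optimal cover has $N(M)=N:=N_0-i(G)$. By (7), $\#\mathbf z=N$ with probability at least $0.99$. An algorithm as in (i) would find $i(G_0)$ with probability above $2/3$. This gives NP $\subseteq$ BPP, which implies NP = RP.

For (ii), (7) gives
$$\mathbb E\,2^{\pm(\#\mathbf z-N)}=2^{\mp N}Z(2^{\pm1}\lambda)/Z(\lambda)\le1.01.$$
By Jensen's inequality, the mean is within $0.02$ of $N$. ∎

The mean in (ii) is the quantity required in the E-step of the EM algorithm.

## 5. Maximum likelihood estimation

### 5.1. A frame with two states

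A *tail* is an even wire from a fork to a tip. For positive integers $n$ and $k$, a *ring* is a frame built as follows, with one lattice direction taken to be vertical.

1. Join forks $f_0,\dots,f_{2n}$ in a horizontal zigzag by wires of length $20k$, alternately descending and ascending.
2. Place the mirror image $f'_0,\dots,f'_{2n}$ above it. Join $f_0$ to $f'_0$ and $f_{2n}$ to $f'_{2n}$ by vertical wires of length $20k+1$.
3. Leave $f_1,f_3,\dots,f_{2n-1}$ as single nodes. Join each by a wire of length 2 to a new *pendant* double node, whose odd wire has length 3.
4. Make each remaining fork of the zigzags into a double node by a wire of length 3 to a new fork.
5. Complete all forks by tails of length at most $2k$.

For fixed $k$, a ring has $O(n)$ edges and fits in an $O(n)\times O(1)$ rectangle.

**Lemma 7.** *For a ring there are $w,\lambda_*>0$ such that*
$$Z_0(\lambda)=w\lambda^{N_0-3n}\bigl(1+(\lambda/\lambda_*)^n\bigr).$$

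(i) *If $k=1$, then $1/K\le\lambda_*\le K$.*

(ii) *For each compact interval $J\subset(0,\infty)$ there are $k$ and $C$ with the following property. For all $n$, $h$ and $\lambda_1\in J$, the tails can be chosen so that, without displacements, $|\log(\lambda_*/\lambda_1)|\le C/n$.*

*Proof.* The node graph is a cycle of length $4n$, with a pendant node at each of its $n$ single nodes. If $j$ independent nodes of the cycle are selected and all available pendants are added, the total weight is $j+n$. So there are exactly two maximum-weight independent sets. The *odd* one consists of the $2n$ cycle nodes with odd index. The *even* one consists of the other $2n$ cycle nodes and the $n$ pendants.

Lemma 5 now gives the formula, with $\lambda_*^n=w_{\rm even}/w_{\rm odd}$. Here $w_{\rm even}$ and $w_{\rm odd}$ are the sums of $w_M$ over the two kinds of optimal cover. Part (i) follows from (6).

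For (ii), note that in either state the cover of every wire other than a tail is forced. A tail of length $2j$ has one least cover if its fork is saturated, and $j+1$ otherwise. In each of these, at most two of the chosen edges are adjacent.

Let $\theta$, which is of order $h^3$, be the factor in $w_M$ belonging to an isolated edge far from the ends of its wire. Apart from a bounded number of factors per wire, each belonging to a component of bounded size, all factors equal $\theta$. There are $O(n)$ wires. Hence $w_M$ is within a factor $K^n$ of $(\theta h^{-3})^{|M|}h^{H(M)}$, where $K$ does not depend on $k$.

Among optimal covers $H$ is constant and $U(M)\le Kn$, so $|M|$ varies by at most $Kn$. It follows that $\lambda_*$ is within an absolute factor of
$$\left(\frac{\text{number of even optimal covers}}{\text{number of odd optimal covers}}\right)^{1/n}.$$
Give length $2k$ to the tails of the double nodes containing $f'_1,f'_3,\dots,f'_{2n-1}$, and length 2 to all others. Then $\lambda_*\ge k/K$. If instead only the tails of the pendants have length $2k$, then $\lambda_*\le K/k$. For large $k$ these two values enclose $J$.

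Pass from one choice to the other by changing one tail at a time. The sums $w_{\rm even}$ and $w_{\rm odd}$ factorize, because tails at different forks are covered independently. Changing a tail alters one factor in each, by the same power of $h$ times a number bounded above and below in terms of $k$. Thus $\log\lambda_*$ moves in steps of at most $C/n$. ∎

**Proposition 2.** *Take $R$ rings with the same $n$, $k$ and $h$, and with values $\lambda_{*1},\dots,\lambda_{*R}$. There are constants $\sigma_0$ and $C$, depending only on $k$ and $R$, such that for every integer $p\ge\sigma_0n^2$ there is an image with the following properties.*

*It fits inside a square with $|\tilde W|=\sigma n^2$ for every $\sigma\ge\sigma_0$. Up to an additive constant,*
$$\log L(\lambda)=p\log\lambda-\sigma n^2\lambda+n\sum_{j=1}^R\log\bigl(1+(\lambda/\lambda_{*j})^n\bigr)+\varepsilon(\lambda),\tag{9}$$
*where $0\le\varepsilon\le(CT)^{Cn}h$ on $[1/T,T]$, provided that this bound is at most 1. If $p/n^2$ and $\sigma$ stay bounded and $|\mathcal D|\le1$, all maximizers of $L$ lie in a compact subset of $(0,\infty)$ that does not depend on $n$ or $h$.*

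*Proof.* Stack $n$ translates of the image of each ring. They fit in a square of side $O(n)$. Their exposed germs and their exponents $N_0-3n$ add up to $O(n^2)$. Add a cluster to bring this total to $p$. Then (9) follows from (1), (7) and Lemmas 1 and 7.

By (1), $L$ increases on $(0,\#\mathbf x^b/|\tilde W|)$, which contains $(0,1/\sigma)$. For $\lambda\ge1$, (8) gives
$$\log L(\lambda)-\log L(1)\le O(n^2)(1+\log\lambda)-(\sigma n^2-1)\lambda.$$
The right side is negative beyond a fixed value of $\lambda$. ∎

### 5.2. Non-uniqueness

**Theorem 2.** *Let $0<\lambda'<\lambda''$.*

(i) *There are a square window and an image whose likelihood attains its global maximum at two distinct points of $(\lambda',\lambda'')$.*

(ii) *For every $R$ there is a square window in which, whatever the true intensity, the likelihood has more than $R$ local maxima in $(\lambda',\lambda'')$ with positive probability.*

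*Proof.* Choose $k$ in Lemma 7 for $J=[\lambda',\lambda'']$, and let $\lambda_0$ be the midpoint of $J$. Given $\lambda_1,\dots,\lambda_R\in J$ and $\rho\ge\sigma_0$, apply Proposition 2 with rings tuned to these values, $p=\lceil\rho n^2\rceil$ and $h=e^{-n^2}$. Up to additive constants, $n^{-2}\log L$ converges to
$$\Psi(\lambda)=\rho\log\lambda-\sigma\lambda+\sum_{j=1}^R\log^+(\lambda/\lambda_j).\tag{10}$$
The convergence is uniform in $\sigma$ and locally uniform in $\lambda$.

(i) Take $R=1$ and $\lambda_1=\lambda_0$. Then $\Psi$ is the maximum of two strictly concave functions, whose maximizers are $\rho/\sigma$ and $(\rho+1)/\sigma$. We call these points *low* and *high*. They are the only possible maximizers of $\Psi$. The point $\lambda_1$ is never a maximizer, since the derivative jumps upwards there.

Let $\sigma$ range over $[\rho/\lambda_1,(\rho+1)/\lambda_1]$. Choose $\rho$ so large that, throughout this range, $\sigma\ge\sigma_0$ and both candidates lie in $(\lambda',\lambda'')$. For large $n$, uniformly in $\sigma$, every maximizer of $L$ is close to the low or the high point. At the left end of the range all are high, and at the right end all are low.

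Fix such an $n$. The image is now fixed and only the window varies. The values of $\sigma$ admitting a low maximizer form a nonempty closed set, as do those admitting a high one. These two sets cover an interval, so they intersect.

(ii) Take $\sigma$ large, $\rho=\sigma\lambda_0$ and $\lambda_j=(\rho+j-\frac12)/\sigma$. Then $\Psi$ has strict local maxima at $(\rho+j)/\sigma$, $j=0,\dots,R$, all in $(\lambda',\lambda'')$. Surround them by small disjoint intervals. For large $n$, the value of $\log L$ at the centre of each interval exceeds its values at both ends by an amount of order $n^2$.

By Lemmas 1 and 4, these inequalities survive small displacements of the exposed germs. With positive probability, $X\cap\tilde W$ consists of one point close to each exposed germ and one point in each $Q_e$. The observation is then such a displaced image. ∎

In particular, the log likelihood is not concave in general, and the EM algorithm can have arbitrarily many fixed points.

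### 5.3. Computing the estimator

**Theorem 3.** *There is an absolute constant $c>0$ such that the following problem is NP-hard under polynomial-time Turing reductions: given an image for which $L$ has a maximizer, find a number within a factor $1+c$ of some maximizer.*

*Proof.* Use Proposition 2 with $R=k=1$, rational germs and a rational window. We know that $\lambda_*\in[1/K,K]$, but not its value. Take $\sigma$ close to a large absolute constant, and let $\rho=p/n^2$ range over $[\sigma/K-2,\sigma K+1]$. For real $p$, let $\ell_p$ be the right side of (9) without $\varepsilon$. Then $n^{-2}\ell_p$ is within $(\log2)/n$ of (10) with $\lambda_1=\lambda_*$.

A maximizer of (10) either equals $\rho/\sigma$ and lies below $\lambda_*$, or equals $(\rho+1)/\sigma$ and lies above it. All parameters range over compact sets. Hence there is an absolute $\delta\in(0,1)$ such that, for large $n$, every point at which $\ell_p$ is within 1 of its maximum is either

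- *low:* at most $e^{-\delta}\lambda_*$ and within $o(1)$ of $\rho/\sigma$; or
- *high:* at least $e^{\delta}\lambda_*$ and within $o(1)$ of $(\rho+1)/\sigma$.

As in the proof of Theorem 2(i), there is a real $p_*$, with $p_*/n^2\in[\sigma\lambda_*-1,\sigma\lambda_*]$, for which $\ell_{p_*}$ has both a low and a high maximizer. Let $\lambda^+$ be the high one. If $p\ge p_*+1$ and $\lambda$ is low, then
$$\ell_p(\lambda^+)-\ell_p(\lambda)\ge(p-p_*)\log(\lambda^+/\lambda)\ge2\delta.$$
Choose $h=e^{-O(n)}$ so that $\varepsilon<\delta$ on a compact interval containing all the maximizers concerned. Then all maximizers of $L$ are high when $p\ge p_*+1$. Similarly, all are low when $p\le p_*-1$.

Since $\rho$ is bounded, an approximation within a sufficiently small factor $1+c$ distinguishes low from high: compare it with $(\rho+\frac12)/\sigma$. Increase the cluster one germ at a time. The first high answer occurs at some $p\in(p_*-1,p_*+2)$.

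Now apply Lemma 6 to five disjoint copies of $G_0$, and take $n$ larger than the diameter and the number $E$ of edges of the resulting frame. Repeat the experiment with the same rings and window, but with the image of this frame added. By (7) and Lemma 5, formula (9) still holds, with $p$ increased by
$$2E+N_0-i(G).$$
This is $O(n)$, so it does not affect our ability to tell low from high. The cluster sizes at the first high answers of the two experiments differ by this number, up to an error of at most 2. Since $i(G)$ equals $5\,i(G_0)$ plus a known integer, we recover $i(G_0)$. ∎

### 5.4. Uniqueness for typical images

**Theorem 4.** *For every true intensity there is a $c\in(0,1)$ such that, in a square of side $s$, the maximum likelihood estimator exists and is unique with probability at least $1-(1-c)^{\lfloor s/10\rfloor^2}$.*

*Proof.* Choose $\lfloor s/10\rfloor^2$ non-overlapping cells of side 10 in $W$. In the middle of each, fix three tiny discs around the vertices of an equilateral triangle of side $1/2$. Call the cell *good* if it contains exactly three germs, one in each disc. Cells are good independently, with a probability $c>0$.

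Condition on a given cell being good, and on all germs outside it. The three germs are exposed and form a separate component of the image. Its contribution to $\mathcal D$ consists of the points of their triangle at distance at least 1 from the three corners of the component. This is the triangle with three disjoint circular segments removed. Its area $\tau$ is a non-constant real-analytic function of the three germs, so the law of $\tau$ has no atoms.

We have $L(\lambda)=L_0(\lambda)e^{\lambda\tau}$, where $L_0$ is fixed by the conditioning. A maximizer exists, because
$$L(\lambda)\le\lambda^{\#\mathbf x^b}e^{-\lambda(|\tilde W|-|\mathcal D|)}$$
with $\#\mathbf x^b\ge3$ and $|\mathcal D|<|\tilde W|$.

If $\lambda_1$ and $\lambda_2$ are maximizers for $\tau_1<\tau_2$, adding the two optimality inequalities for $\log L$ gives $\lambda_1\le\lambda_2$. The values of $\tau$ with more than one maximizer therefore determine disjoint open intervals. There are only countably many such values, and they have probability zero. ∎

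## 6. An example with two phases

Consider the infinite honeycomb frame whose vertical wires have length 3 and whose other wires have length 2. All its nodes are double, and the node graph is $\mathbb Z^2$, with graph translations induced by translations of the plane. Without displacements, its image $y$ is doubly periodic. Lemmas 2 and 3 are local and remain valid with $W=\mathbb R^2$.

A *Gibbs state given $y$* is the law of a point process on $\mathcal D$ that covers $\mathcal C$ and has the following property. For each bounded Borel set, given the points outside it, the points inside form a Poisson process of intensity $\lambda$ on its intersection with $\mathcal D$, conditioned to complete the coverage.

**Theorem 5.** *For every $\lambda>0$ and all sufficiently small $h$, there are at least two Gibbs states given $y$.*

*Proof.* Constants $C$ may now depend on $\lambda$. The set $\mathcal D$ splits into translates $\mathcal D_i$, $i\in\mathbb Z^2$, one for each node with its seven edges. Germs in $\mathcal D_i$ can meet four *inner* pinholes, along the vertical wire, and four *outer* ones, each shared with one neighbouring node.

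Let $\nu$ be $\mu_\lambda$ on $\mathcal D_i$, restricted to configurations covering the inner pinholes. Let $j$ be the number of outer pinholes met. Call the node *idle* if $j=0$, and *full* if it covers all four outer pinholes by itself.

We count powers of $h$ as in Proposition 1. Either only the middle edge of the vertical wire is used, and both forks are unsaturated, or at least two of its edges are used. If $j\le3$, at least one fork is unsaturated. Hence
$$\nu(j=s)\le Ch^{7+3s}\quad(0\le s\le3),\qquad \nu(j=4)\le Ch^{18}.$$
By Lemma 2, $\nu(\text{idle})\ge h^7/C$ and $\nu(\text{full})\ge h^{18}/C$. Put
$$\gamma=\left(\frac{\nu(\text{full})}{\nu(\text{idle})}\right)^{1/4},\qquad \tilde\nu=\frac{\gamma^{-j}\nu}{\nu(\text{idle})}.$$
Then $\gamma$ is of order $h^{11/4}$. Under $\tilde\nu$ the idle and the full configurations each have mass 1, the set $\{1\le j\le3\}$ has mass at most $Ch^{1/4}$, and the total mass is at most $C$.

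Take a box $\Lambda\subset\mathbb Z^2$. Outside it impose the *even pattern*, in which even nodes are full and odd nodes are idle. Every outer pinhole is met by one node or by two. Thus $\sum_{i\in\Lambda}j_i$ is a constant plus the number $D$ of pinholes met twice. The conditional law in $\Lambda$ is therefore proportional to $\gamma^D\prod_i\tilde\nu$, restricted to the event of coverage.

Call a node *bad* if $1\le j\le3$ or one of its outer pinholes is met twice. Every other node is idle or full, and of two adjacent such nodes exactly one is full. Share each factor $\gamma$ equally between the two nodes concerned. After integration, a bad node then contributes at most $Ch^{1/4}$, and any other node at most 2.

We now use the translation argument of Dobrushin (1968). Call two nodes $*$-adjacent if their distance in the maximum norm is 1. A *contour* is a $*$-connected component of the set of nodes within distance 2 of a bad node in that norm. At least $1/25$ of its nodes are bad. A node that deviates from the even pattern lies in, or is surrounded by, an outermost contour $\Gamma$.

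In each component of $\mathbb Z^2\setminus\Gamma$, the nodes $*$-adjacent to $\Gamma$ form a connected set (see Timár (2013)). Each of them is the centre of a $5\times5$ block without bad nodes. Hence each component shows a single chequerboard pattern, even or odd, along $\Gamma$. Components with different patterns are at graph distance at least 3, since otherwise two such blocks would overlap. Odd components lie in $\Lambda$, as do their translates by one step.

Erase the configuration on $\Gamma$, translate all odd components by the same lattice step, and fill the vacant nodes with the even pattern. This preserves coverage and the boundary condition, and creates no new pinhole that is met twice. Each newly filled node has mass 1, and the retained part keeps its weight. Comparing with the normalizing constant, and summing over the possible sets of bad nodes in $\Gamma$, we obtain
$$\mathbb P(\Gamma\text{ is an outermost contour})\le4^{|\Gamma|}(Ch^{1/4})^{|\Gamma|/25}.$$
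At most $C^s$ contours of size $s$ contain or surround a given node. So, for small $h$, each node follows the even pattern with probability at least $3/4$, uniformly in $\Lambda$.

Making any finite set of nodes full is always allowed. The joint law of these nodes therefore has a density with respect to $\prod\nu$ that is bounded uniformly in $\Lambda$. Hence, along a subsequence of boxes increasing to $\mathbb Z^2$, the probabilities of all local events converge. The limit is a Gibbs state, because the defining conditional laws depend only on a bounded neighbourhood.

In this state the origin is full with probability at least $3/4$. In its translate by one node, the origin is idle with probability at least $3/4$. ∎

## 7. Discussion and open questions

As observed by van Lieshout and van Zwet (2001, Section 6), the conditional distribution of the hidden germs is unchanged if the Poisson density is multiplied by a function of the observed union. Theorem 1 therefore applies equally to such models, including area-interaction processes.

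The images in Theorems 1 and 3 have descriptions of polynomial length, but contain details whose size is exponentially small in the size of the instance. In Theorem 5, on the other hand, $h$ depends only on the intensity. We have not proved that hardness persists at a fixed resolution. The method of Goldberg *et al.* (2015), which turns phase coexistence into hardness on planar graphs, may be relevant here.

Our construction is planar, and we make no claim about balls in higher dimensions. Finally, Theorem 4 bounds the probability of a tie without showing it to be zero. We do not know whether ties are a null event in every fixed square window.
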